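\documentclass{amsart}
\usepackage{bm, amssymb, mathtools, hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\DeclarePairedDelimiter\size{\lvert}{\rvert}
\newcommand{\GG}{\bm{G}}
\newcommand{\MM}{\bm{M}}
\newcommand{\II}{\bm{I}}
\newcommand{\KK}{\bm{K}}
\newcommand{\BB}[1]{\mathfrak{B}(#1)}
\newcommand{\E}[1]{E(#1)}

\begin{document}

\title{On small extents of random formal contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68T30 (06B99, 05C80, 60C05)}

\begin{abstract}
\noindent
Sakurai proved that a random formal context on \( n \) elements, generated by
fair coins, has more than \( n^{\log n} \) formal concepts on average when
\( n \) is large. We derive this from one union bound, which shows that a small
set of objects is very likely to be an extent.
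\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\noindent
Why does a random formal context have so many formal concepts?
These are the basic objects of Wille's \emph{formal concept
analysis}~\cite{GW99}, and graph theorists know them as the maximal bicliques of
a bipartite graph. Sakurai~\cite[Theorem~5.1]{Sak21} showed that a context on
\( n \) elements generated by fair coins has more than \( n^{\log n} \) concepts
on average, provided that \( n \) is large. He writes the average as a sum over
four indices and estimates one term by the Stirling formula.

Shorter calculations are known when the numbers of objects and attributes are
fixed. The simplest that we know are those of Bruhn and
Schaudt~\cite[Lemmas~12 and~13]{BS17}, stated for maximal stable sets, and of
Bodini~\cite[Proposition~3.1]{Bod26}, who goes on to find precise asymptotics
and whose introduction lists further work. All three proofs count \emph{pairs}
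consisting of a set of objects and a set of attributes. They compute the
probability that a pair is a concept, place both sizes near \( \log_2 n \) to
control two maximality factors, and weigh the number of pairs against the tiny
probability of a rectangle full of crosses.

In this article we count \emph{sets of objects} alone. A set of
\( \lfloor \frac{6}{5} \log n \rfloor \) objects is very likely to be the extent
of a concept (Proposition~\ref{prop:avg}), and there are enough such sets to
give Sakurai's bound (Theorem~\ref{thm:main}). The attributes of the concept are
never specified. Hence we need no formula for the average, there is no rectangle
to pay for, and only one maximality condition has to be checked. Nor do we need
to control the random numbers of objects and attributes.

The union bound that we use is of a classical kind. It appears in the work of
Erd\H{o}s on tournaments~\cite{Erd63} and in the random construction of disjunct
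matrices in group testing; see~\cite{NR11}. The idea that closedness is almost
automatic for patterns of large support is found in the work of Lhote, Rioult,
and Soulet on random databases~\cite{LRS05}. Our contribution is the resulting
short, self-contained proof of Sakurai's theorem.

\section{Preliminaries}
\subsection{Formal concept analysis}
A \emph{context} \( K = (G, M, I) \) has a set \( G \) of \emph{objects}, a set
\( M \) of \emph{attributes}, and a relation \( I \subseteq G \times M \). We
say that \( g \) \emph{has} \( m \) if \( (g, m) \in I \), and that \( g \)
\emph{lacks} \( m \) otherwise. For \( A \subseteq G \) and \( B \subseteq M \),
put
\[
  A' = \{\, m \in M \mid A \times \{m\} \subseteq I \,\}, \qquad
  B' = \{\, g \in G \mid \{g\} \times B \subseteq I \,\}.
\]
The \emph{concepts} of \( K \) are the pairs \( (A, B) \) with \( A' = B \) and
\( B' = A \), and they form the set \( \BB{K} \). We call \( A \) an
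\emph{extent} if \( (A, A') \) is a concept, that is, if \( A'' = A \). Thus
\( \size{\BB{K}} \) is the number of extents. The inclusion
\( A \subseteq A'' \) always holds, so a set \( A \) of objects is an extent
unless some object outside \( A \) lies in \( A'' \).

\subsection{Asymptotic analysis}
We write \( \log \) for the natural logarithm and \( o(1) \) for a quantity that
tends to zero as \( n \to \infty \). We use the elementary inequalities
\( 1 - x \le e^{-x} \) and \( \binom{n}{k} \ge (n/k)^k \), the latter for
\( 1 \le k \le n \).

\section{Random contexts}
We work in the model of~\cite[Section~3]{Sak21}.

\begin{dfn}
Let \( U = \{1, \dotsc, n\} \) and \( p, q \in [0, 1] \). Put each element of
\( U \) independently into \( \GG \) with probability \( p \), and into
\( \MM \) otherwise. Then put each pair in \( \GG \times \MM \) independently
into \( \II \) with probability \( q \). The outcome
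\( \KK = (\GG, \MM, \II) \) is a \emph{random context}, and we write
\( \KK \sim \kappa_{n, p, q} \).
\end{dfn}

\section{Average number of concepts}
We bound the average from below by counting the extents of a single size.

\begin{prop}
\label{prop:avg}
Let \( \KK \sim \kappa_{n, p, q} \), let \( k \) be an integer with
\( 1 \le k < n \), and put \( r = (1 - p) q^k (1 - q) \). Then
\[
  \E{\size{\BB{\KK}}} \ge \binom{n}{k} p^k \bigl(1 - n(1 - r)^{n - k - 1}\bigr).
\]
\end{prop}

\begin{proof}
Fix a \( k \)-subset \( A \) of \( U \) and an element
\( g \in U \setminus A \). Given that these \( k + 1 \) elements are objects,
each of the other \( n - k - 1 \) elements is, with probability \( r \), an
attribute that all of \( A \) have and \( g \) lacks. These events are
independent, because each involves only the role of one element and the pairs
having it as second entry. We have \( g \in A'' \) exactly when none of them
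occurs, so
\begin{equation}
  \label{eq:bad}
  P\{\, A \cup \{g\} \subseteq \GG \text{ and } g \in A'' \,\}
  = p^{k + 1}(1 - r)^{n - k - 1}.
\end{equation}
By the union bound over \( g \), the set \( A \) is an extent with probability
at least \( p^k - n p^k (1 - r)^{n - k - 1} \). Now sum over \( A \).
\end{proof}

\section{Asymptotic lower bound}
Sakurai's theorem follows by choosing \( k \) somewhat larger than \( \log n \)
and somewhat smaller than \( \log_2 n \).

\begin{thm}[Sakurai]
\label{thm:main}
If \( \KK_n \sim \kappa_{n, \frac{1}{2}, \frac{1}{2}} \) and \( n \) is
sufficiently large, then
\[
  \E{\size{\BB{\KK_n}}} > n^{\log n}.
\]
\end{thm}

\begin{proof}
Take \( k = \lfloor \frac{6}{5} \log n \rfloor \) in
Proposition~\ref{prop:avg}. Since \( \frac{6}{5} \log 2 < \frac{5}{6} \), we have
\( r = 2^{-k - 2} \ge n^{-5/6}/4 \). For large \( n \) we also have
\( n - k - 1 \ge n/2 \), and hence
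\begin{equation}
  \label{eq:error}
  n(1 - r)^{n - k - 1} \le n \exp(-n^{1/6}/8) \le \frac{1}{2}.
\end{equation}
Therefore, for large \( n \),
\[
  \E{\size{\BB{\KK_n}}}
  \ge \frac{1}{2} \Bigl(\frac{n}{2k}\Bigr)^k
  = n^{(6/5 + o(1)) \log n}
  > n^{\log n}.
  \qedhere
\]
\end{proof}

The proof of the main theorem is now complete. We add two supplements, on which
it does not depend.

First, the same argument applies to other constant probabilities, and to typical
contexts as well as to the average. For fixed numbers of objects and attributes,
sharper statements are known from the concentration results
in~\cite[Lemma~14]{BS17} and~\cite[Theorem~5.8]{Bod26}. Here it is enough to let
the union bound run over \( A \) too.

\begin{prop}
\label{prop:typical}
Fix \( p, q \in (0, 1) \) and \( 0 < c < 1/\log(1/q) \), and let
\( \KK_n \sim \kappa_{n, p, q} \). Then
\( \size{\BB{\KK_n}} > n^{c \log n} \) with probability \( 1 - o(1) \), and
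\( \E{\size{\BB{\KK_n}}} > n^{c \log n} \) for sufficiently large \( n \).
\end{prop}

\begin{proof}
Choose \( \gamma > c \) with \( \varepsilon = 1 - \gamma \log(1/q) > 0 \), and
take \( k = \lfloor \gamma \log n \rfloor \), so that
\( q^k \ge n^{\varepsilon - 1} \). Sum \eqref{eq:bad} over all pairs
\( (A, g) \). For large \( n \), the probability that some set of \( k \)
objects is not an extent is then at most
\[
  n^{k + 1} \exp\bigl(-(1 - p)(1 - q) n^{\varepsilon}/2\bigr) = o(1).
\]
By the weak law of large numbers, there are at least \( pn/2 \) objects with
probability \( 1 - o(1) \). So with probability \( 1 - o(1) \) the number of
extents is at least \( (pn/(2k))^k = n^{(\gamma + o(1)) \log n} \). This
eventually exceeds \( 2 n^{c \log n} \), and both assertions follow.
\end{proof}

Second, the proof of Theorem~\ref{thm:main} works for every \( n \ge 10^{15} \).
Indeed, \( x = \log n \) is then at least \( 34 \), so \( k + 1 \le n/2 \) and
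\( e^{x/6} \ge 8(x + \log 2) \), which gives \eqref{eq:error}. Moreover
\( k \ge 1.17x \) and \( \log(2k) \le \log(2.4x) \le 0.13x \), so the logarithm
of our lower bound is at least \( 1.17 \cdot 0.87 \, x^2 - \log 2 > x^2 \). We
have not optimized this threshold. The theorem in~\cite{Sak21} specifies none,
but the numerical table there suggests that \( n > 10^{10} \) is enough.

\section{Conclusions}
We proved that \( \E{\size{\BB{\KK_n}}} > n^{\log n} \) for
\( \KK_n \sim \kappa_{n, \frac{1}{2}, \frac{1}{2}} \) and large \( n \) by
bounding the chance that a set of objects fails to be an extent. The argument
also answers the opening question. Such a context has many concepts because,
with probability tending to one, every set of
\( \lfloor \frac{6}{5} \log n \rfloor \) objects is the extent of one.

\end{document}
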